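# A SHORT PROOF OF THE RISK BOUNDS FOR LOCAL POLYNOMIAL FIT WITH AN ADAPTIVE WINDOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spokoiny (1998) estimates a regression function at a point by a polynomial fit on the largest window whose residuals look like noise. We give a short proof of his two main $L_p$ risk bounds, $p\ge1$, for a fixed design and Gaussian errors of known variance. One bound concerns a regular point, the other a point near a discontinuity. Both are obtained as deviation inequalities, with no loss in the constants, from one estimate that holds for all accepted windows at once. The first bound requires that the two halves of the ideal window be tested, as the original proof assumes tacitly. In the second, the logarithm of the window size is replaced by that of the sample size. Examples show that the printed statements fail without these amendments.

*AMS subject classifications.* Primary 62G08; secondary 62G20.

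*Key words and phrases.* Adaptive window, change-point, dual basis, local polynomial, residual test.

## 1. Introduction

A smoother that is to preserve the jumps of a curve must decide from the data how far it may look on either side of a point. Consider observations

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n, \tag{1.1}$$

from which $f(x_0)$ is to be estimated. Spokoiny (1998), cited below as [S], fits a polynomial on each of a family of windows containing $x_0$. He tests the residuals on subintervals and keeps the largest window that passes. His main results, Theorems 3.1 and 3.2, bound the risk in terms of the size of an ideal window. That window is roughly symmetric at a regular point and one-sided near a change-point.

Two lines of work bear on these results. The first compares estimators computed on different windows; see Lepski (1990) and Goldenshluger and Nemirovski (1997). The proof in [S] is of this kind. After showing that the ideal window is likely to be accepted, it converts the residual tests into comparisons with auxiliary least squares fits. It then decomposes those fits into bias and noise, bounds the probability of accepting a window across a jump, and computes moments. Gaïffas (2007) follows a similar route for a related rule under a degenerate design. Polzehl and Spokoiny (2003) extend the method to piecewise constant images. Chatterjee, Goswami and Mukherjee (2024) analyze a different selection rule for an equidistant design. We know of no later proof of the two theorems of [S] themselves.

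The second line reads residual tests directly as linear inequalities that every admissible fit satisfies. This idea appears in Nemirovski (1985), Davies and Kovac (2001) and Davies, Kovac and Meise (2009). Fryzlewicz (2024) applies it to change-points in linear models.

Our purpose is to prove the theorems of [S] from the second point of view. For any fit $\hat P$ and any polynomial $P$,

$$\hat P-P=(\hat P-Y)+(f-P)+\xi. \tag{1.2}$$

We take the inner product of (1.2) with a vector from the basis dual to the test vectors of an interval. The left side becomes a multiple of one coefficient of $\hat P-P$. On the right, the test controls the first term, the approximation error controls the second, and the third does not depend on the window that produced $\hat P$. The resulting inequality both bounds the estimation error and excludes all windows that cross a jump. It replaces Propositions 3.2, 5.1 and 5.2 of [S]. No two estimators are compared and no moments are computed. The acceptance bound is also shortened, by moving a projector from the data to the test vector.

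We retain from [S] the plan of showing that the ideal window is accepted and must overlap the selected one. The dual vectors are, up to scale, the classical local polynomial weights [Tsybakov (2009), Section 1.6]. For constant fits, our inequality is essentially one used in Section 3.2 of Davies, Kovac and Meise (2009).

The printed statements need two amendments. Theorem 3.1 requires a condition on the test intervals that its original proof uses without mention. Theorem 3.2 requires $\log n$ in place of the logarithm of the window size.

Section 2 recalls the estimator and Section 3 states the results. Section 4 shows that the amendments cannot be omitted. Section 5 contains the proofs and does not depend on Section 4.

### 1.1. The model assumptions

The design points $X_i\in\mathbb R$ are nonrandom and may coincide. The errors are independent $\mathscr N(0,\sigma^2)$ with $\sigma$ known, and $|f(x_0)|\le f_0$ for a known $f_0$. We fix a loss exponent $p\ge1$. The only Gaussian estimate needed in Section 5 is

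$$\mathbf P(|Z|\ge z)\le e^{-z^2/2},\qquad z\ge0, \tag{1.3}$$

for a centered normal variable $Z$ of variance at most one.

## 2. Estimation procedure

### 2.1. Windows and test intervals

Fix an integer $m\ge1$. For an interval $V$, put

$$N_V=\#\{i:X_i\in V\},\qquad \|h\|_V^2=\sum_{i:\,X_i\in V}h(X_i)^2 .$$

Let $\mathscr U$ be a finite family of closed intervals containing $x_0$, called *windows*. Each window $W$ has a family $\mathscr V(W)$ of subintervals, with $\#\mathscr V(W)\le N_W^\alpha$ for a fixed $\alpha>0$. All these intervals contain at least $m$ design points. We say that $W$ *tests* $V$ if some member of $\mathscr V(W)$ has the same design points as $V$.

The principal example is a *grid family*. Given finite sets $\mathscr A_l\subset(-\infty,x_0]$ and $\mathscr A_r\subset[x_0,\infty)$ with union $\mathscr A$, take

$$\begin{aligned}
\mathscr U&=\{W=[u,v]:u\in\mathscr A_l,\ v\in\mathscr A_r,\ N_W\ge m\},\\
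\mathscr V(W)&=\{V=[u,v]\subseteq W:u,v\in\mathscr A,\ N_V\ge m\}.
\end{aligned} \tag{2.1}$$

### 2.2. Local polynomial fit

Let $\mathscr P$ be the space of polynomials

$$P(x)=\sum_{k=0}^{m-1}\theta_k(P)(x-x_0)^k .$$

Write $\hat P_W\in\mathscr P$ for the least squares fit on $W$, defined through the pseudoinverse if it is not unique. In inner products, a function stands for the vector in $\mathbb R^n$ of its values at the design points.

For $0\le k<m$, put $s_{V,k}=\|(\cdot-x_0)^k\|_V$ and define the unit *test vectors*

$$e_{V,k}=s_{V,k}^{-1}\big((X_i-x_0)^k\,\mathbf 1(X_i\in V)\big)_{i=1}^n ,$$

with $e_{V,k}=0$ if $s_{V,k}=0$. Their Gram matrix $G_V$ is the matrix (3.3) of [S]. Let $g_V=\|G_V^{-1}\|$ be the operator norm of its inverse, with $g_V=\infty$ if $G_V$ is singular. The diagonal entries of $G_V$ are at most one, so $g_V\ge1$. Note also that $g_V<\infty$ implies $N_V\ge m$.

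### 2.3. The choice of the window

Define

$$C_1=\sqrt{2(\alpha+p)},\qquad C_2=\sqrt m\,(2+\sqrt m)\,C_1,\qquad C_3=C_2+\sqrt{2p}.$$

A window $W$ is *accepted* if

$$|\langle e_{V,k},Y-\hat P_W\rangle|\le(2+\sqrt m)\,C_1\sigma\sqrt{\log N_W}
\quad\text{for all }V\in\mathscr V(W),\ 0\le k<m. \tag{2.2}$$

Let $U^*$ be an accepted window with the most design points, ties being broken by a fixed rule. The estimate $\hat f(x_0)$ is $\hat P_{U^*}(x_0)$ truncated to $[-f_0,f_0]$. If no window is accepted, set $\hat f(x_0)=0$.

## 3. Main results

Call a window $U$ *regular* if

$$\Delta_U(f):=\min_{P\in\mathscr P}\,\sup_{x\in U}|f(x)-P(x)|\le C_1\sigma\sqrt{N_U^{-1}\log N_U}. \tag{3.1}$$

These windows form the class $\mathscr U^+$ of [S]. For $d_0>0$, put

$$C_4=3d_0^{-2}(2C_1+C_2+1)^2 .$$

This is the constant (3.4) of [S], with its term $C(p)\le2$ taken equal to $1$.

### 3.1. The regular case

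We first record that a regular window is seldom rejected.

**PROPOSITION 3.1.** *Suppose that a window $U$ satisfies $\|f-P\|_U\le C_1\sigma\sqrt{\log N_U}$ for some $P\in\mathscr P$, as every regular window does. Then $U$ is rejected with probability at most $mN_U^{-4p}$.*

The *halves* of a window $U$ are $U^-=U\cap(-\infty,x_0]$ and $U^+=U\cap[x_0,\infty)$. We use the following condition.

**(H)** Each half of $U$ is tested by every window that contains all design points of that half.

**THEOREM 3.1.** *Let $U$ be a regular window satisfying* (H) *and*

$$1/2\le N_{U^-}/N_{U^+}\le2,\qquad g_{U^-}\le d_0^{-1},\qquad g_{U^+}\le d_0^{-1}.$$

*Then, with probability at least $1-mN_U^{-p/2}$,*

$$|\hat f(x_0)-f(x_0)|^2\le C_4\sigma^2N_U^{-1}\log n .$$

*Consequently,*

$$\mathbf E|\hat f(x_0)-f(x_0)|^p\le\big(C_4\sigma^2N_U^{-1}\log n\big)^{p/2}+m(2f_0)^pN_U^{-p/2}. \tag{3.2}$$

**DISCUSSION 3.1.** Inequality (3.2) is the assertion of Theorem 3.1 of [S]. Condition (H) is used there just before (5.14), where acceptance of $U^*$ is taken to include the test on a half of $U$. Under the other assumptions, (H) holds automatically for both explicit families of [S]:

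- the maximal family, in which all subintervals with end-points in the design and at least $m$ design points are tested;
- the family of his Example 2.1, and more generally any grid family with $x_0\in\mathscr A$.

Example 4.1 below shows that (3.2) can fail without (H).

### 3.2. Estimation near a change-point

Now let the windows form a grid family (2.1). A change-point to the left of $x_0$ is described by two intervals $V_1,V_2$ on which $f$ is close to different polynomials. Their end-points belong to $\mathscr A$, both $g_{V_1}$ and $g_{V_2}$ are finite, and $V_1,V_2,x_0$ lie in this order from left to right. Let $a$ be the left end-point of $V_1$. A change-point to the right of $x_0$ is handled by reflection.

**THEOREM 3.2.** *In this setting, suppose that for some $P_1,P_2\in\mathscr P$ and some $0\le k<m$,*

$$|\theta_k(P_1)-\theta_k(P_2)|\ge b_1+b_2,\qquad
b_j=\frac{g_{V_j}}{s_{V_j,k}}\Big(C_3\sigma\sqrt{\log n}+\|f-P_j\|_{V_j}\Big). \tag{3.3}$$

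*Let $U$ be a regular window to the right of $V_1$, with $N_{[a,x_0]}\le\beta N_U$ for some $\beta\in(0,1)$. Assume that $g_{U\cap W}\le d_0^{-1}$ for every window $W$ with $N_{U\cap W}\ge(1-\beta)N_U$. Then, with probability at least $1-(m+1)N_U^{-p/2}$,*

$$|\hat f(x_0)-f(x_0)|^2\le\frac{C_4\sigma^2\log n}{(1-\beta)N_U}.$$

*Consequently,*

$$\mathbf E|\hat f(x_0)-f(x_0)|^p\le\Big(\frac{C_4\sigma^2\log n}{(1-\beta)N_U}\Big)^{p/2}+(m+1)(2f_0)^pN_U^{-p/2}. \tag{3.4}$$

**DISCUSSION 3.2.** In the notation of [S], $s_{V,k}^2=N_Vd_{V,2k}$ and $\|f-P_j\|_{V_j}^2\le N_{V_j}\delta_{V_j}^2$. The design condition is stated there for windows contained in $U$. The two forms agree under the standing requirement of Section 2.4 of [S] that $N_{U\cap W}\ge m$. They also agree whenever $(1-\beta)N_U\ge m$.

The substantive difference is that [S] prints $\log N_U$ for $\log n$ in (3.3) and (3.4). Example 4.2 shows that neither occurrence can be kept. The factor $\log n$ already appears in the original proof, and in Theorem 4.2 of [S], where the result is applied.

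## 4. Some special designs

The following examples serve only to justify the amendments.

**EXAMPLE 4.1 (condition (H)).** Take $m=3$, $\sigma=\alpha=1$, $p=2$, $x_0=0$, $f_0=5$, and let the integer $r$ tend to infinity. Place $r$ design points at each of $-3/r,-2/r,-1/r,1,2,3$. Place $r^{10}$ at each of the "heavy" sites $-6/r,-5/r,-4/r$. Put $Q(x)=(rx+2)(1-x)$, and let $f=Q$ at the heavy sites and $f=0$ elsewhere. Use the grid family with

$$\mathscr A_l=\{-7/r,\,-3.5/r\},\qquad \mathscr A_r=\{1.5,\,4\}.$$

The window $U=[-3.5/r,4]$ satisfies all assumptions of Theorem 3.1 except (H), with $d_0$ independent of $r$. The right side of (3.2) tends to zero.

Let $W$ be either of the two windows containing the heavy sites. Lagrange interpolation at those sites gives $\sup_W|D|=O(r^{-3})\|D\|_W$, uniformly in $D\in\mathscr P$. The polynomial $D=\mathbf E\hat P_W-Q$ is the projection of $f-Q$, and $\sum_i|(f-Q)(X_i)|=O(r^2)$. Hence

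$$\|D\|_W^2=\sum_{i:\,X_i\in W}D(X_i)(f-Q)(X_i)=O(r^{-1})\|D\|_W .$$

Thus $\|D\|_W\to0$, and $\|\hat P_W-Q\|_W$ is bounded in probability. By the interpolation bound, $\hat P_W(0)\to Q(0)=2$ in probability.

Now take $W=[-7/r,1.5]$. The inner products in (2.2) have variance at most one, and their means tend to zero on each of the three test intervals:

- On $W$ itself they vanish identically.
- On $[-7/r,-3.5/r]$ we have $f=Q$ at all design points.
- On $V=[-3.5/r,1.5]$ we have $f=0$, $\sum_{i:\,X_i\in V}X_i^kQ(X_i)=O(1)$ and $s_{V,k}\ge\sqrt r$.

With probability tending to one, therefore, $W$ is accepted and $U^*$ contains the heavy sites. So $\hat f(0)\to2$ in probability, whereas $f(0)=0$.

**EXAMPLE 4.2 (the logarithms).** Take $m=\sigma=d_0=1$, $p=\alpha=2$ and $\beta=1/2$, so that $C_1^2=8$ and $C_3<11$. The design consists of $n$ consecutive integers, all available as end-points. Let $x_0=0$, $U=[0,N-1]$ and $N\to\infty$.

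In each case below, some window $W$ omits only $O(N)$ design points and satisfies $\|f\|_W^2\le8\log N_W$. By Proposition 3.1, $N_{U^*}\ge N_W$ with probability tending to one. There are $O(N^2)$ windows this large, and the average of the $Y_i$ over each has second moment $O(1/n)$. Hence $\hat f(0)\to0$ in probability.

(a) Let $n=N^{200}$ and let the design end at $N-1$. Put $f_0=22\sqrt{\log N}$, $f=f_0\mathbf 1_{[-1,\infty)}$, $V_1=\{-2\}$ and $V_2=\{-1\}$. Then (3.3) holds with $\log N$ in place of $\log n$. Let $W$ consist of the nonpositive design points. The risk is at least $(1-o(1))f_0^2$, while the right side of (3.4) tends to zero with either logarithm.

(b) Let $N=5r$, $n=2^N$, and let the design begin at $-2r$. Put $V_1=[-2r,-r-1]$ and $V_2=[-r,-1]$. Let $f=f_0=45$ on $V_1$, $f=1$ on $[-r,N-1]$ and $f=0$ elsewhere. Then (3.3) holds as stated. Let $W$ consist of the nonnegative design points. The risk is at least $1-o(1)$, while the right side of (3.4) would tend to zero if $\log n$ were replaced by $\log N$.

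## 5. Proofs

Throughout, $N=N_U$. The error $|\hat f(x_0)-f(x_0)|$ never exceeds $2f_0$, so each risk bound follows from the deviation bound preceding it. The deviation bounds are trivial for $N=1$, and we assume $N\ge2$ when proving them.

### 5.1. Proof of Proposition 3.1

Let $R$ be the orthogonal projector of $\mathbb R^n$ onto the vectors that vanish off $U$ and are orthogonal to $\mathscr P$. The residual vector on $U$ is $RY=R(Y-P)$. Thus, for $e=e_{V,k}$ with $V\in\mathscr V(U)$,

$$\langle e,Y-\hat P_U\rangle=\langle Re,f-P\rangle+\langle Re,\xi\rangle,\qquad\|Re\|\le1 .$$

The first term has modulus at most $\|f-P\|_U\le C_1\sigma\sqrt{\log N}$. A violation of (2.2) therefore requires $|\langle Re,\xi\rangle|>2C_1\sigma\sqrt{\log N}$. By (1.3), this has probability at most $N^{-4(\alpha+p)}$. There are at most $mN^\alpha$ tests, and the claim follows. □

### 5.2. One inequality for all accepted windows

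**PROPOSITION 5.1.** *Let $g_V<\infty$ and $0\le k<m$. There is a centered normal variable $Z_{V,k}$ of variance at most one such that, for every accepted window $W$ that tests $V$ and every $P\in\mathscr P$,*

$$|\theta_k(\hat P_W)-\theta_k(P)|\le\frac{g_V}{s_{V,k}}\Big(C_2\sigma\sqrt{\log n}+\|f-P\|_V+\sigma|Z_{V,k}|\Big). \tag{5.1}$$

**PROOF.** Let $c$ be the column of $G_V^{-1}$ with index $k$, and put $w=\sum_jc_je_{V,j}$. Then $\langle w,e_{V,j}\rangle=\mathbf 1(j=k)$, so $\langle w,Q\rangle=s_{V,k}\theta_k(Q)$ for all $Q\in\mathscr P$. Moreover,

$$\sum_j|c_j|\le\sqrt m\,\|c\|\le\sqrt m\,g_V,\qquad \|w\|^2=c_k\le g_V\le g_V^2 .$$

The inner product of (1.2) with $w$ reads

$$s_{V,k}\,\theta_k(\hat P_W-P)=\sum_jc_j\langle e_{V,j},\hat P_W-Y\rangle+\langle w,f-P\rangle+\langle w,\xi\rangle .$$

Bound the first term by (2.2) and the second by the Cauchy–Schwarz inequality, and set $Z_{V,k}=\langle w,\xi\rangle/(\sigma g_V)$. □

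We shall use the case $k=0$ in the following form. Let $U$ be regular, and suppose that $U^*$ tests an interval $V\subseteq U$ with $N_V\ge\gamma N>0$ and $g_V\le d_0^{-1}$. Choose $P$ attaining the minimum in (3.1). Then

$$s_{V,0}=\sqrt{N_V},\qquad \|f-P\|_V\le\sqrt{N_V}\,\Delta_U(f),\qquad |P(x_0)-f(x_0)|\le\Delta_U(f).$$

Since $d_0\le1$ and truncation cannot increase the error, (5.1) and (3.1) give

$$|\hat f(x_0)-f(x_0)|\le\frac{\sigma}{d_0\sqrt{\gamma N}}\Big[(C_2+2\sqrt\gamma\,C_1)\sqrt{\log n}+|Z_{V,0}|\Big]. \tag{5.2}$$

### 5.3. Proof of Theorem 3.1

Consider the event that $U$ is accepted and $|Z_{V,0}|\le(1+\sqrt p)\sqrt{\log N}$ for both halves $V$ of $U$. Since $(1+\sqrt p)^2\ge p+3$, Proposition 3.1 and (1.3) show that it fails with probability at most

$$mN^{-4p}+2N^{-(p+3)/2}\le\big(2^{-7/2}m+2^{-1/2}\big)N^{-p/2}\le mN^{-p/2}.$$

On this event, $N_{U^*}\ge N$. If $U^*$ missed a design point in each half, it would lie strictly between these two points and we would have $N_{U^*}<N$. Hence $U^*$ contains all design points of one half $V$, and tests it by (H).

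Since $N_V\ge N/3$, we may use (5.2) with $\gamma=1/3$. Because $\sqrt p\le C_1/\sqrt2$, the bracket there is at most

$$\big(C_2+2C_1/\sqrt3+\sqrt p+1\big)\sqrt{\log n}\le(C_2+2C_1+1)\sqrt{\log n}.$$

This is the required bound. □

### 5.4. Proof of Theorem 3.2

Consider the event that $U$ is accepted and

$$\begin{aligned}
|Z_{V_j,k}|&<\sqrt{2p\log n} &&\text{for } j=1,2,\\
|Z_{V,0}|&\le2C_1\sqrt{\log N} &&\text{for all }V\in\mathscr V(U)\text{ with }g_V<\infty .
\end{aligned}$$

By Proposition 3.1 and (1.3), it fails with probability at most

$$(m+1)N^{-4p}+2N^{-p}\le\big(2^{-7/2}(m+1)+\sqrt2\,\big)N^{-p/2}\le(m+1)N^{-p/2}.$$

On this event, no accepted window $W$ contains $a$. Indeed, such a window would contain $[a,x_0]$ and test both $V_1$ and $V_2$. Then (5.1) would give $|\theta_k(\hat P_W)-\theta_k(P_j)|<b_j$ for $j=1,2$, contradicting (3.3).

Thus $U$ and $U^*$ both lie to the right of $a$, and each contains at least $N$ design points. Put $V=U\cap U^*$. Whichever of the two windows has the smaller right end-point is contained in $[a,x_0]\cup V$, so $N_V\ge(1-\beta)N$. By assumption $g_V\le d_0^{-1}$. In particular $N_V\ge m$, so $V$ belongs to both $\mathscr V(U)$ and $\mathscr V(U^*)$.

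Apply (5.2) with $\gamma=1-\beta$. Since $C_2\ge3C_1$, the bracket there is at most

$$(C_2+4C_1)\sqrt{\log n}\le\sqrt3\,(C_2+2C_1)\sqrt{\log n}.$$

The theorem follows. □

## REFERENCES

CHATTERJEE, S., GOSWAMI, S. and MUKHERJEE, S. S. (2024). A new approach to locally adaptive polynomial regression. arXiv:2412.19802.

DAVIES, P. L. and KOVAC, A. (2001). Local extremes, runs, strings and multiresolution (with discussion). *Ann. Statist.* **29** 1–65.

DAVIES, P. L., KOVAC, A. and MEISE, M. (2009). Nonparametric regression, confidence regions and regularization. *Ann. Statist.* **37** 2597–2625.

FRYZLEWICZ, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. *J. Amer. Statist. Assoc.* **119** 1633–1646.

GAÏFFAS, S. (2007). On pointwise adaptive curve estimation based on inhomogeneous data. *ESAIM Probab. Stat.* **11** 344–364. Earlier version: arXiv:math/0503715.

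GOLDENSHLUGER, A. and NEMIROVSKI, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** 135–170.

LEPSKI, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

NEMIROVSKI, A. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* **23** 1–11.

POLZEHL, J. and SPOKOINY, V. (2003). Image denoising: pointwise adaptive approach. *Ann. Statist.* **31** 30–57.

SPOKOINY, V. G. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Ann. Statist.* **26** 1356–1378.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
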